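# On a local distance estimate in the relaxation theorem for control systems with sliding modes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relaxation theorem for a control system with sliding modes and endpoint constraints is known under the Lyusternik condition. We ask whether this condition can be replaced by a distance estimate to the set of solutions, assumed only in a norm neighborhood of the given solution. For finitely many modes and Lipschitz constraints, we prove that a linear estimate suffices for $C^1$ dynamics, a square-root estimate suffices for $C^2$ dynamics if the weights are bounded away from zero, and an estimate with an arbitrary modulus suffices for analytic dynamics. The exponents $1$ and $1/2$ cannot be lowered, the latter even for $C^\infty$ dynamics with $C^2$ constraints.

**Keywords:** Lyusternik theorem, distance estimate, metric subregularity, sliding mode controls, relaxation theorem, abnormal trajectory.

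## 1. Introduction

Consider on an interval $[0,T]$ the control system with sliding modes

$$\dot x=g(x,u,\alpha,t):=\sum_{i=0}^N\alpha^i(t)f^i(x,u,t),\qquad K(x(0),x(T))=0. \tag{1}$$

Here $x\in AC^n$, $u\in L_\infty^r$, and $\alpha$ belongs to the set $\mathcal A$ of measurable functions with values in the simplex $A=\{\alpha^i\ge0,\ \sum\alpha^i=1\}$. For $w=(x,u,\alpha)$ put $\|w\|=\|x\|_{AC}+\|u\|_\infty+\|\alpha\|_\infty$ and

$$F(w)=\big(\dot x-g(x,u,\alpha,t),\ K(x(0),x(T))\big)\in L_1^n\times\mathbb R^q .$$

The solutions of (1) form the level set $M=\{w\mid \alpha\in\mathcal A,\ F(w)=0\}$. A solution is *ordinary* if $\alpha(t)$ is a vertex of $A$ almost everywhere.

We say that the *relaxation property* holds at $w_0=(x_0,u_0,\alpha_0)\in M$ if there are ordinary solutions $w_m\in M$ with

$$\|x_m-x_0\|_C\to0,\qquad \|u_m-u_0\|_\infty\to0,\qquad \alpha_m\to\alpha_0\ \text{ weakly-*}.$$

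At an optimal solution, this property excludes an infimum gap for any continuous endpoint cost. The following sufficient condition is known for the convexification of a single equation, where $u=(u^0,\dots,u^N)$ and $f^i=f(x,u^i,t)$.

**Theorem 1.1** (Dmitruk, 2005, Theorem 6.1; see also Dmitruk, 2007) *Let $f$ and $K$ be smooth, and suppose that*

*a) $F'(w_0)$ is onto, with $\alpha$ varying in the plane $\sum\alpha^i=1$;*

*b) $\alpha_0^i(t)\ge\mathrm{const}>0$ a.e. for all $i$.*

*Then the relaxation property holds at $w_0$.*

Dmitruk derives from the Lyusternik condition a) a *nonlocal* estimate of $dist\,(w,M)$, valid for all $\alpha$ in a weak-* neighborhood of $\alpha_0$, and then uses it to correct the errors caused by fast switching. The classical theorem of Lyusternik (1934) gives much less, namely the *local* estimate

$$dist\,(w,M)\le\omega(\|F(w)\|)\qquad\text{for }\ \alpha\in\mathcal A,\ \ \|w-w_0\|<\varepsilon, \tag{2}$$

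with $\omega(s)=Ls$. Estimate (2), also called metric subregularity, can hold where a) fails. It also makes sense for any *modulus* $\omega$, that is, a nondecreasing function with $\omega(0)=\omega(0+)=0$.

Our question is whether the conclusion of Lyusternik's theorem can replace its hypothesis in Theorem 1.1, and how weak the modulus may be. The difficulty is that (2) concerns only small changes of the weights, whereas under b) all ordinary weights are far from $\alpha_0$ in norm. Moreover, (2) does not imply the nonlocal estimate (Example 7.1).

Throughout, $K$ is locally Lipschitz, so any closed set of endpoints can be prescribed through its distance function. The dynamics is *of class $C^k$* if the $f^i$ are measurable in $t$ and, on bounded sets, their derivatives in $(x,u)$ of orders $0,\dots,k$ are bounded and are continuous in $(x,u)$ uniformly in $t$. It is *analytic* if the $f^i$ are real-analytic in $(x,u,t)$ near $\mathbb R^n\times\mathbb R^r\times[0,T]$.

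**Theorem 1.2** *Let (2) hold at $w_0\in M$. Then the relaxation property holds at $w_0$ in each of the following cases:*

*(i) the dynamics is of class $C^1$ and $\omega(s)=Ls$;*

*(ii) the dynamics is of class $C^2$, $\omega(s)=L\sqrt s$, and b) holds;*

*(iii) the dynamics is analytic and $\omega$ is any modulus.*

**Theorem 1.3** *For every $\theta\in(0,1/2)$ there is a system (1) with $f^i\in C^\infty$ and $K\in C^2$ that has no ordinary solutions, although b) and (2) with $\omega(s)=Ls^\theta$ hold at some $w_0\in M$. For every $\theta\in(0,1)$ there is such a system with $f^i,K\in C^1$.*

Case (i) contains Theorem 1.1. It also covers weights on the boundary of the simplex under the regularity condition of Robinson (1976), which implies (2).

The known general criteria of this kind are normality or controllability conditions, going back to Warga (1972); see Avakov and Magaril-Il'yaev (2017), Palladino and Rampazzo (2020), and Fusco and Motta (2021). Some of them allow nonsmooth dynamics or state constraints, which we do not treat. Second-order controllability conditions are given by Avakov and Magaril-Il'yaev (2019), and higher-order normality for impulsive extensions is studied by Motta, Palladino and Rampazzo (2026). Clarke (1975) excludes the gap by a calmness assumption, but on the original problem. Our assumption concerns only the relaxed system and implies no controllability.

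The proof has two parts. First, (2) forces $M$ to contain, near $w_0$, a smooth family of solutions with common endpoints and of finite codimension (Sections 2–5). Second, any such family can be continued up to ordinary controls (Section 6). Theorem 1.3 is proved in Section 7.

## 2. From tangent directions to a submanifold

Let $P$ be an affine Banach space and $B$ a Banach space. Suppose that a $C^1$ mapping $(b,p)\mapsto b\cdot p\in P$ is defined near $(0,p_1)\in B\times P$ and satisfies

$$0\cdot p=p,\qquad b'\cdot(b\cdot p)=(b+b')\cdot p .$$

For a $C^1$ mapping $G$ into $\mathbb R^m$, denote by $\partial G(p)$ the derivative of $b\mapsto G(b\cdot p)$ at $b=0$.

The next lemma is a version of the flow invariance theorem (Brezis, 1970). The ordering argument resembles that of Dmitruk (2005, Lemma 3.1).

**Lemma 2.1** *Let $M\subset P$ be closed, $p_1\in M$, and let $\partial G(p_1)$ be onto. Suppose that for all $p\in M$ near $p_1$ and all $b\in\ker\partial G(p)$*

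$$dist\,((\eta b)\cdot p,\,M)=o(\eta),\qquad\eta\to0+. \tag{3}$$

*Then $b\cdot p_1\in M$ for all small $b$ with $G(b\cdot p_1)=G(p_1)$.*

*Proof.* Write $B=B_0\oplus B_1$ with $B_0=\ker\partial G(p_1)$. By the implicit function theorem, for small $b\in B_0$ and $p$ near $p_1$ there is a unique small $k(b,p)\in B_1$ such that the point $T_bp=(b+k(b,p))\cdot p$ satisfies $G(T_bp)=G(p)$. The mapping $(b,p)\mapsto T_bp$ is $C^1$, and uniqueness gives $T_{b'}T_b=T_{b+b'}$ for small arguments. It suffices to prove that $T_bp_1\in M$ for small $b\in B_0$.

Up to $o(\eta)$, the curve $T_{\eta b}p$ has the form $(\eta b')\cdot p$ with $b'\in\ker\partial G(p)$. Hence $dist\,(T_{\eta b}p,M)=o(\eta)$ for $p\in M$ near $p_1$.

Fix a small $\rho>0$, a small $b\in B_0$, and $\delta\in(0,\rho)$. On the closed set

$$\{(s,p)\mid 0\le s\le1,\ \ \|p-p_1\|\le\rho,\ \ T_{sb}p\in M\}$$

put $(s,p)\preceq(s',p')$ if $\|p'-p\|\le\delta(s'-s)$. By completeness every chain has an upper bound. So there is a maximal element $(s,p)\succeq(0,p_1)$, and $\|p-p_1\|\le\delta<\rho$.

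If $s<1$, take $p_\eta\in M$ within $o(\eta)$ of $T_{(s+\eta)b}p$. Then $T_{-(s+\eta)b}p_\eta$ is within $o(\eta)$ of $p$, and together with $s+\eta$ it gives a greater element. Thus $s=1$ and $dist\,(T_bp_1,M)\le\mathrm{const}\cdot\delta$. It remains to let $\delta\to0$. ∎

## 3. Thick points and the linear estimate

We first eliminate the state variable. Write $c=(u,\alpha)$ and $p=(\xi,c)$, where $\xi\in\mathbb R^n$. Let $P$ be the affine Banach space of such $p$ with $\sum\alpha^i=1$, and let $\Pi\subset P$ be defined by $\alpha\in\mathcal A$. Denote by $x_p$ the trajectory with control $c$ and initial value $\xi$, and put

$$E(p)=(\xi,\,x_p(T)).$$

We use two standard facts. The mapping $E$ is $C^k$ if the dynamics is of class $C^k$. The trajectory $x_p\in C[0,T]$ depends continuously on $p\in\Pi$ in the *mixed topology*, which is the norm topology for $(\xi,u)$ and the weak-* topology for $\alpha$. Only trajectories uniformly close to $x_0$ will occur, so they exist on all of $[0,T]$. The letter $C$ denotes various constants.

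Regard $M$ as a subset of $\Pi$ and let $p_0$ correspond to $w_0$. The set $M$ is closed near $p_0$. Since $K$ is locally Lipschitz, (2) gives an open ball $\mathcal O$ around $p_0$ such that

$$dist\,(p,M)\le\omega\big(C\,|E(p)-E(p')|\big)\qquad\forall\,p\in\Pi\cap\mathcal O,\quad p'\in M\cap\mathcal O. \tag{4}$$

The ball $\mathcal O$ can be taken arbitrarily small.

To vary the weights without leaving the simplex, put $\mathcal C=L_\infty^{r+N+1}$ and $B=\mathbb R^n\times\mathcal C$. For $\bar c=(\bar u,\beta)\in\mathcal C$ and $b=(\bar\xi,\bar c)\in B$ define

$$\bar c\cdot c=(u+\bar u,\ \alpha'),\qquad \alpha'^{\,i}=\frac{\alpha^ie^{\beta^i}}{\sum_l\alpha^le^{\beta^l}},\qquad b\cdot p=(\xi+\bar\xi,\ \bar c\cdot c).$$

This action satisfies the assumptions of Section 2 near every point of $\Pi$. It preserves $\Pi$ and does not change the set of nonzero weights.

**Definition 3.1** *A point $p\in\Pi$ is thick if there is a $C^1$ mapping $\Gamma$, from a neighborhood of zero in some Banach space into $B$, such that $\Gamma(0)=0$, the range of $\Gamma'(0)$ has finite codimension, and $E(\Gamma(a)\cdot p)=E(p)$ for all $a$.*

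Recall that a bounded operator whose range has finite codimension has closed range. The class of such operators is open and is stable under finite-rank perturbations. In particular, the points $\Gamma(a)\cdot p$ with small $a$ are thick too.

**Lemma 3.1** *Let $p_1\in M\cap\mathcal O$, and let $G$ be a $C^1$ mapping into $\mathbb R^m$ with $\partial G(p_1)$ onto. Suppose that for all $p\in M$ near $p_1$ and all $b\in\ker\partial G(p)$ we have both (3) and $\partial E(p)\,b=0$. Then $p_1$ is thick.*

*Proof.* Near zero, the set $\{b\mid G(b\cdot p_1)=G(p_1)\}$ is a connected $C^1$ submanifold of codimension $m$ in $B$. By Lemma 2.1, $b\cdot p_1\in M$ for its points $b$. Its tangent space at $b$ is $\ker\partial G(b\cdot p_1)$, which lies in $\ker\partial E(b\cdot p_1)$. So $E(b\cdot p_1)$ is constant on it, and a parametrization of it serves as $\Gamma$. ∎

**Theorem 3.1** *In case (i), the set $M\cap\mathcal O$ contains a thick point.*

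*Proof.* Choose $p_1\in M\cap\mathcal O$ at which the rank $m$ of $\partial E$ is maximal over $M\cap\mathcal O$. Let $G$ consist of $m$ components of $E$ such that $\partial G(p_1)$ is onto. By maximality, $\ker\partial G(p)=\ker\partial E(p)$ for $p\in M$ near $p_1$. For $b$ in this kernel, $E((\eta b)\cdot p)-E(p)=o(\eta)$, and so (4) gives (3). Lemma 3.1 applies. ∎

## 4. The square-root estimate

With a square-root estimate, (3) is guaranteed only in directions where a second derivative also vanishes. We must show that there are enough such directions. In finite dimensions, a related fact is that quadratic growth makes the minimizers of a $C^2$ function a submanifold (Rebjock and Boumal, 2023). Here the main point is to bound the codimension.

**Theorem 4.1** *In case (ii), the set $M\cap\mathcal O$ contains a thick point.*

*Proof.* By b), we may assume that the weights are bounded away from zero on $\mathcal O$. Then $\mathcal O\subset\Pi$, and every direction in $P$ is the velocity of a curve $(\eta b)\cdot p$.

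*Step 1. Coordinates.* Choose $p_1\in M\cap\mathcal O$ at which the rank of $E'$ is maximal over $M\cap\mathcal O$. After a linear change in $\mathbb R^{2n}$ we have $E=(E_1,E_2)$, with $E_1'(p_1)$ onto and $E_2'(p_1)=0$. Put $V_0=\ker E'(p_1)$. Near $p_1$ use the $C^2$ coordinates $(y,v)$, where $y=E_1(p)$ and $v$ is a fixed linear projection of $p-p_1$ onto $V_0$. Lines and distances are taken in these coordinates, and $\hat E(y,v)$ denotes $E_2$.

By maximality of the rank, $\hat E_v=0$ on $M$ near $p_1$. Put $H_p=\hat E_{vv}(p)$. Taylor's formula and (4) give, for $p\in M$ near $p_1$ and $v\in V_0$,

$$\limsup_{\eta\to0+}\ \eta^{-1}dist\,(p+\eta v,M)\le L_1|H_p(v,v)|^{1/2}. \tag{5}$$

Consequently, every scalar $C^1$ function $\varphi$ vanishing on $M$ near $p$ satisfies

$$|\varphi'(p)v|\le L_1\,\|\varphi'(p)\|\;|H_p(v,v)|^{1/2}. \tag{6}$$

Among such functions are the components

$$\varphi(p)=\hat E^{\,l}_v(p)\,v',\qquad v'\in V_0, \tag{7}$$

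for which $\varphi'(p)v=H^l_p(v,v')$.

*Step 2. The form $H_{p_1}$ is small on a subspace of finite codimension.* Since $E_2'(p_1)=0$, the second derivative of $\hat E$ at $p_1$ is $E_2''(p_1)$, up to a linear isomorphism that is the identity on $V_0$.

For any direction $v=(\bar\xi,\bar u,\bar\alpha)$ in $P$, put $\tilde v=(\bar u,\bar\alpha)$ and $|v|_1=|\bar\xi|+\|\tilde v\|_1$. Let $\bar x$ be the corresponding solution of the linearized equation, so that $\|\bar x\|_C\le C|v|_1$. The equation for the second variation gives

$$E_2''(p_1)(v,v')=\int_0^T Q(t)(\tilde v,\tilde v')\,dt+R(v,v'),$$

$$|R(v,v')|\le C\big(\|\bar x\|_C|v'|_1+\|\bar x'\|_C|v|_1\big),$$

where $Q(t)$ is a bounded measurable symmetric bilinear form. In particular,

$$|E_2''(p_1)(v,v')|\le C\|v\|\,|v'|_1. \tag{8}$$

So the functions (7) satisfy $\|\varphi'(p_1)\|\le C|v'|_1$. Taking $v'=v$ in (6), we obtain $|H_{p_1}(v,v)|\le C|v|_1^2$ on $V_0$.

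An arbitrary direction $v$ differs from an element of $V_0$ by a vector of norm at most $C|E'(p_1)v|\le C|v|_1$. By (8), therefore, $|E_2''(p_1)(v,v)|\le C|v|_1^2$ for all $v$. The same bound holds for $R$, and hence for the integral term. Taking $\bar\xi=0$ and $\tilde v$ constant on $[t,t+\eta]$ and zero elsewhere, we find that $Q(t)=0$ a.e. Thus

$$|H_{p_1}(v,v)|\le C\|\bar x\|_C\,\|v\|.$$

The function $\bar x$ has Lipschitz constant at most $C\|v\|$. Let $V\subset V_0$ consist of those $v$ for which $\bar x$ vanishes at the nodes of a sufficiently fine partition of $[0,T]$. Then $V$ is closed and has a finite codimension $d$ in the coordinate space. By continuity of $H_p$,

$$L_1|H_p(v,v)|^{1/2}\le\tfrac12\|v\|\qquad\forall\,v\in V,\quad p\text{ near }p_1. \tag{9}$$

*Step 3. The rank of $H_p$ is bounded.* For $p\in M$ near $p_1$, let $\Lambda_p$ be the linear span of the derivatives $\varphi'(p)$ of the functions (7). By (6) and (9), every $\ell\in\Lambda_p$ satisfies

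$$dist\,(\ell,V^\perp)=\|\ell|_V\|\le\tfrac12\|\ell\|.$$

If $\dim\Lambda_p>d=\dim V^\perp$, then some $\ell\in\Lambda_p$ has $dist\,(\ell,V^\perp)=\|\ell\|>0$, by the Krein–Krasnosel'skii–Milman lemma (Kato, 1966, Ch. IV, Lemma 2.3). Hence $\dim\Lambda_p\le d$. So $\ker H_p=\{v\mid H_p(v,\cdot)=0\}$ has codimension at most $d$ in $V_0$.

Choose $p_2\in M$ at which this codimension $m$ is maximal over a small neighborhood of $p_1$ in $M$. Take $m$ functions $\varphi_j$ of the form (7) whose $v$-derivatives at $p_2$ are independent, and put $G=(E_1,\varphi_1,\dots,\varphi_m)$. Then $G'(p_2)$ is onto. By maximality, for $p\in M$ near $p_2$ the kernel of $G'(p)$ consists of the vectors $(0,v)$ with $v\in\ker H_p$. These vectors are annihilated by $E'(p)$, and (5) gives (3) for them. By Lemma 3.1, $p_2$ is thick. ∎

## 5. Analytic systems

For analytic systems the estimate is needed only to find a solution with a very irregular control. At such a control the endpoint mapping has maximal rank, as for the universal nonsingular controls of Sontag (1992).

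**Theorem 5.1** *In case (iii), the set $M\cap\mathcal O$ contains a thick point.*

*Proof.* The values of $c$ lie in the convex set $\Delta=\mathbb R^r\times A$. Let $e_1,\dots,e_m$ be a basis of unit directions in its affine hull. For $\tau\in(0,T)$ let $\Sigma_\tau(c)$ be the intersection, over $\delta>0$, of the essential ranges of $c$ on $(\tau-\delta,\tau+\delta)$. This is a nonempty compact set. In the Hausdorff metric it is $1$-Lipschitz with respect to $c\in L_\infty$.

Call a compact set $\Sigma$ *$j$-rich* if within distance less than $1/j$ of each of its points there are distinct $c_0,\dots,c_m\in\Sigma$ with

$$\Big|\frac{c_i-c_0}{|c_i-c_0|}-e_i\Big|<\frac1j,\qquad i=1,\dots,m.$$

By compactness, this property is stable under small Hausdorff perturbations. If $\Sigma$ is $j$-rich for all $j$, then any $C^1$ function vanishing on $\Sigma$ has zero derivative on $\Sigma$. By induction on the order of derivatives, an analytic function vanishing on such a nonempty set is identically zero.

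*Step 1. Choice of the point.* For fixed $\tau$ and $j$, the points $p\in M\cap\mathcal O$ with $j$-rich $\Sigma_\tau(c)$ form a relatively open set. We show that it is dense.

Take $p\in M\cap\mathcal O$, a small $\rho<1/(8j)$, and a finite $\rho$-net in $\Sigma_\tau(c)$. Within distance $\rho$ of each point of the net choose points $c_0$ and $c_0+\rho'e_i$, $i=1,\dots,m$, in $\Delta$, with some $\rho'>0$. Let $\Sigma'$ be the finite set of all the chosen points.

Given $\delta>0$, choose disjoint subsets of $(\tau-\delta,\tau+\delta)$, one for each $c'\in\Sigma'$. Each must have positive measure in every neighborhood of $\tau$, and $|c(t)-c'|<2\rho$ must hold on it. Redefine $c$ to equal $c'$ there. The resulting point $p_\delta=(\xi,c_\delta)\in\Pi$ satisfies

$$\|p_\delta-p\|\le C\rho,\qquad \Sigma'\subset\Sigma_\tau(c_\delta)\subset\Sigma'\cup\Sigma_\tau(c).$$

So $\Sigma_\tau(c_\delta)$ is $j$-rich, with a margin independent of $\delta$. As $\delta\to0$ we have $E(p_\delta)\to E(p)$, and (4) gives $dist\,(p_\delta,M)\to0$. This proves density.

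By the Baire theorem, there is $p=(\xi,c)\in M\cap\mathcal O$ such that $\Sigma_\tau(c)$ is $j$-rich for all $j$ and all rational $\tau\in(0,T)$.

*Step 2. Maximality of the rank.* Define the analytic matrix $D(x,c,t)$ by

$$D(x,c,t)\,\bar c=\frac{d}{d\eta}\Big|_{\eta=0}g(x,(\eta\bar c)\cdot c,t).$$

Keep $\xi$ fixed. The corank at zero of the mapping $\bar c\mapsto x_{(\xi,\bar c\cdot c)}(T)$ is the dimension of the space of solutions of $\dot\psi=-\psi g_x$ that satisfy $\psi D=0$ a.e. Take such a solution $\psi$. Write the equations for $z=(t,x,\psi)$ as $\dot z=X(z,c)$, and let $\mathcal I$ be the set of analytic functions of $z$ that vanish along the curve $z(t)$.

Suppose that $\Psi(z,c)$ is analytic and $\Psi(z(t),c(t))=0$ a.e. Then, for rational $\tau$, the function $\Psi(z(\tau),\cdot)$ vanishes on $\Sigma_\tau(c)$, and so vanishes identically. By continuity, $\Psi(\cdot,c')\in\mathcal I$ for every constant $c'$.

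Apply this to the components of $\psi D$, and to $\varphi'(z)X(z,c)$ with $\varphi\in\mathcal I$. We see that $\mathcal I$ contains the components of $\psi D(x,c',t)$ and is closed under differentiation along each field $X(\cdot,c')$. By analyticity, the common zero set of $\mathcal I$ is invariant under these fields. Being closed, it is then invariant under all bounded measurable controls.

Thus the same initial value $\psi(0)$ gives a solution with $\psi D=0$ for every nearby control. So the rank of $\bar c\mapsto x_{(\xi,\bar c\cdot c)}(T)$ is maximal at zero, and hence constant near zero. The level set through zero is a $C^1$ submanifold of finite codimension, and $p$ is thick. ∎

## 6. A relaxation theorem

We now pass from small variations to large ones. In this section the dynamics is of class $C^1$, and neither $K$ nor estimate (2) plays any role. The use of points of locally maximal rank to produce invariant manifolds comes from the orbit theorem (Sussmann, 1973).

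Weights $\gamma$ are *subordinate* to $\alpha$ if $\gamma^i(t)=0$ almost everywhere on the set where $\alpha^i(t)=0$.

**Lemma 6.1** *Let $p=(\xi,u,\alpha)$ be thick and $\delta>0$. Every mixed neighborhood of $p$ contains a thick point $p'=(\xi,u',\alpha')$ such that $E(p')=E(p)$, the weights $\alpha'$ are subordinate to $\alpha$, and $\alpha'(t)$ is a vertex outside a set of measure less than $\delta$.*

*Proof.* Let $\Gamma(a)=(0,\bar c(a))$ be as in Definition 3.1. Put $p_a=\Gamma(a)\cdot p$ and $e_t(a)=x_{p_a}(t)$.

*Step 1. Manifolds of intermediate states.* Let $\mathcal D$ consist of $0$, $T$ and the rational points between them. For each $t\in\mathcal D$, the rank of $e_t'$ is locally constant on an open dense set. By the Baire theorem, after replacing $p$ by an arbitrarily close $p_a$, we may assume that each of these ranks is constant near $a=0$.

Write $x=x_p$ and $c=(u,\alpha)$. By the constant rank theorem, for $t\in\mathcal D$ the mapping $e_t$ is, near zero, a submersion onto a $C^1$ submanifold $S_t\ni x(t)$. Denote by $\Phi_{t,s}$ the flow of the control $c$.

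*Step 2. Free intervals.* All intervals below have their ends in $\mathcal D$. Call $[s,t]$ *free* if the mapping

$$a\longmapsto\big(e_s(a),\ \bar c(a)|_{[s,t]}\big)\in S_s\times\mathcal C[s,t]$$

has a surjective derivative at zero. Since $e_s$ is a submersion, this means that the range of the derivative contains $\{0\}\times\mathcal C[s,t]$. It follows that a subinterval of a free interval is free.

The range in question always has finite codimension. So, if $[s,t]$ is not free, there is a continuous functional on $B$ of the form

$$b\longmapsto\mu\,\bar x(s)+\ell(\bar c|_{[s,t]}),\qquad\ell\ne0,$$

that vanishes on the range of $\Gamma'(0)$. Here $\bar x$ is the variation of the trajectory caused by $b$. This functional vanishes on control variations supported in $[t,T]$, but not on all those supported in $[s,t]$. Hence the functionals for disjoint non-free intervals are linearly independent, and their number is at most the codimension of the range of $\Gamma'(0)$. Therefore all but finitely many times lie in the interior of a free interval.

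By the Lyusternik theorem, the above mapping is open at zero if $[s,t]$ is free. This gives the following property.

$(*)$ A trajectory on $[s,t]$ that starts in $S_s$ near $x(s)$, and has control $\bar c\cdot c$ with small $\|\bar c\|_\infty$, ends in $S_t$.

Taking $\bar c=0$, we get $\dim S_s\le\dim S_t$. So $\dim S_t$ is nondecreasing between the exceptional times, and it has finitely many jumps. Call a free interval *good* if $\dim S_s=\dim S_t$. We can then choose disjoint good intervals

$$I_j=[s_j,t_j]\subset(0,T),\qquad j=1,\dots,l,$$

numbered from left to right, of total length greater than $T-\delta$.

*Step 3. Invariance under large changes of the weights.* Let $[s,t]$ be good. We claim that there is $\rho>0$ with the following property. If a trajectory $y$ on $[s,t]$ has control $c'=(u',\gamma)$, where $\gamma$ is subordinate to $\alpha$, and

$$y(s)\in S_s,\qquad\|u'-u\|_\infty<\rho,\qquad\|y-x\|_C<\rho/3,$$

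then $y(t)\in S_t$.

Shrink $S_s$ and put $N_\tau=\Phi_{\tau,s}(S_s)$ for $\tau\in[s,t]$. By $(*)$ and equality of the dimensions, $N_t$ coincides with $S_t$ near $x(t)$. Choose $\rho$ so small that the intersection of $N_\tau$ with the closed $\rho$-ball around $x(\tau)$ is compact for all $\tau$.

Take $z\in N_\tau$ in this ball. Apply $(*)$ to the initial point $\Phi_{s,\tau}z$ and to the variation equal to a small constant $\bar c$ on $[\tau,\tau+\eta]$ and zero elsewhere. For small $\rho$, the resulting state at time $t$ lies in $N_t$, and so the state at time $\tau+\eta$ lies in $N_{\tau+\eta}$.

Now let $\tau$ be a Lebesgue point of the functions $\tau\mapsto g(\cdot,\bar c\cdot c(\tau),\tau)$ for $\bar c=0$ and for a countable dense set of constants $\bar c$. We regard them as functions with values in the space of continuous vector fields on a large ball. Applying $\Phi_{\tau,\tau+\eta}$ and letting $\eta\to0$, we get

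$$g(z,\bar c\cdot c(\tau),\tau)-g(z,c(\tau),\tau)\in T_zN_\tau .$$

By continuity this holds for all $\bar c$ in a fixed small ball.

As $\beta$ varies near zero, the weights of $\bar c\cdot c(\tau)$ fill a relatively open part of the smallest face of $A$ containing $\alpha(\tau)$. Since $g$ is affine in the weights, the inclusion extends to the whole face. Thus, for small $\rho$, almost all $\tau$, and all $z$ as above,

$$g(z,c'(\tau),\tau)-g(z,c(\tau),\tau)\in T_zN_\tau. \tag{10}$$

The function $d(\tau)=dist\,(y(\tau),N_\tau)$ is Lipschitz. The distance is attained at a point $z$ with $|z-x(\tau)|<2\rho/3$. Move $z$ in $N_\tau$ for time $\eta$ along a curve with initial velocity (10), and then apply $\Phi_{\tau+\eta,\tau}$. For almost all $\tau$ this gives a point

$$z+\eta\,g(z,c'(\tau),\tau)+o(\eta)\in N_{\tau+\eta}.$$

Hence $d(\tau+\eta)\le(1+C\eta)\,d(\tau)+o(\eta)$. Since $d(s)=0$, the Gronwall inequality yields $d(t)=0$. The claim follows.

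*Step 4. The new family.* On $\bigcup I_j$ choose vertex-valued weights $\gamma$, subordinate and weakly-* close to $\alpha$. To obtain them, take a fine partition of the intervals, refine it according to the set of nonzero weights, and split each piece into parts of measures $\int\alpha^i\,dt$.

Let $J_0,\dots,J_l$ be the remaining intervals. Since $e_{t_j}$ is a submersion, the implicit function theorem gives a $C^1$ mapping $\kappa_j(a,z)$, defined for small $a$ and for $z\in S_{t_j}$ near $x(t_j)$, such that

$$e_{t_j}(\kappa_j(a,z))=z,\qquad\kappa_j(0,x(t_j))=0,$$

and $\kappa_j(a,z)-a$ lies in a fixed finite-dimensional subspace.

Given small parameters $a_0,\bar c_1,a_1,\dots,\bar c_l,a_l$, with $\bar c_j\in\mathcal C(I_j)$, build a trajectory as follows. On $J_0$ follow $p_{a_0}$, arriving in $S_{s_1}$. On $I_1$ use the control $\bar c_1\cdot(u,\gamma)$. By Step 3 we arrive at a point $z_1\in S_{t_1}$. On $J_1$ follow $p_{\kappa_1(a_1,z_1)}$, arriving in $S_{s_2}$, and continue in the same way up to time $T$.

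By continuous dependence, all these steps are possible when $\gamma$ is weakly-* close enough to $\alpha$ and the parameters are small. All $p_a$ have the same endpoints, so the constructed trajectories also have endpoints $E(p)$.

Let $p'$ correspond to zero parameters. It tends to $p$ in the mixed topology as $\gamma\to\alpha$ weakly-*. Its weights are subordinate to $\alpha$ and are vertex-valued on $\bigcup I_j$.

The constructed family has the form $\tilde\Gamma\cdot p'$, where $\tilde\Gamma$ is a $C^1$ function of the parameters vanishing at zero. Up to an operator of finite rank, $\tilde\Gamma'(0)$ is block diagonal. Its blocks on the $I_j$ are identities. Its blocks on the $J_j$ are derivatives of $a\mapsto\bar c(a)|_{J_j}$ at small values of $a$, and so have ranges of finite codimension. Hence $p'$ is thick. ∎

**Theorem 6.1** *Let the dynamics be of class $C^1$. Every mixed neighborhood of a thick point $p$ contains a point $\hat p$ with vertex-valued weights and $E(\hat p)=E(p)$.*

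*Proof.* Fix a metric for the mixed topology and a small $\varepsilon>0$. Starting from $p^{(0)}=p$, Lemma 6.1 gives thick points $p^{(m)}$ with the same endpoints. We require that $p^{(m)}$ be within $\varepsilon2^{-m}$ of $p^{(m-1)}$, both in this metric and in the $L_\infty$ norm of $u$, and that its weights be vertex-valued outside a set of measure less than $2^{-m}$.

By subordination, the weights never change again where they have become a vertex. So they converge almost everywhere to a vertex-valued function, while the controls $u$ converge in $L_\infty$. The limit $\hat p$ is within $\varepsilon$ of $p$, and $E(\hat p)=E(p)$ by continuous dependence. ∎

*Proof of Theorem 1.2.* By Theorems 3.1, 4.1 and 5.1, the set $M$ contains thick points arbitrarily close to $p_0$ in norm. By Theorem 6.1, each of them is a limit, in the mixed topology, of points with vertex-valued weights and the same endpoints. These points belong to $M$. ∎

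## 7. Sharpness of the estimates

In the examples there are two modes and no control $u$. We put $T=1$ and $v=\alpha^1-\alpha^0\in[-1,1]$, so that ordinary solutions are those with $|v|=1$ a.e. The reference solution is identically zero, with $v=0$, and b) holds.

The first example shows that case (i) cannot be reduced to a nonlocal estimate or to local controllability.

**Example 7.1** Let $\varphi(t,x)\ge0$ be smooth and vanish exactly where $|x|\le t/2$. Consider

$$\dot x=v,\qquad\dot h=\varphi(t,x),\qquad x(0)=h(0)=h(1)=0.$$

Every control with $\|v\|_\infty\le1/2$ gives a solution. Hence (2) holds with a linear modulus. The system is not locally controllable, since always $h(1)\ge h(0)$.

The indicator functions of $[0,\eta]$ tend weakly-* to zero, and their residuals tend to zero. Yet they stay at $L_\infty$ distance at least $1/2$ from all feasible controls. So no nonlocal estimate holds, with any modulus. Ordinary solutions exist by Theorem 1.2, but each of them switches infinitely often near $t=0$.

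To prove Theorem 1.3, we force one free initial value to encode the control on a set of positive measure. The code is so flexible that small errors can be repaired at a Hölder cost.

*Proof of Theorem 1.3.* For the first assertion take $\nu=2$. For the second take $1<\nu<\min(2,1/\theta)$. In both cases fix $\mu$ with $\nu<\mu<1/\theta$, and exponents $1>\gamma_0>\gamma_1>\dots>\mu\theta$.

*Step 1. Functionals that determine the control.* Let $\Theta\subset[0,1]$ be a Cantor set of positive measure containing $0$ and $1$. In each gap of $\Theta$ choose three disjoint nondegenerate closed intervals. Let $\psi$ be smooth, $0\le\psi\le1$, and positive exactly in the interiors of the middle intervals. Enumerate all the side intervals as $I_1,I_2,\dots$. Let $\chi_j\ge0$ be smooth, supported in $I_j$, with integral $1$.

For the equations $\dot x=v$, $\dot z=\psi(t)x$ with $x(0)=z(0)=0$, the function $z$ is constant on $I_j$. Denote its value there by $\zeta_j(v)$. These linear functionals are weakly-* continuous, and $|\zeta_j(v)|\le\|v\|_\infty$. They are linearly independent, because there is a middle interval between any two side intervals and to the left of each.

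If all $\zeta_j(v)$ vanish, then $x$ has a zero in every middle interval. Hence $x=0$ on $\Theta$, and $v=0$ a.e. on $\Theta$.

*Step 2. The system.* We add the equations

$$\dot y=0,\qquad\dot h=\sum_{j\ge1}\varepsilon_j\,\chi_j(t)\,\Big|\sin\frac{\pi(y-\rho_jz)}{\sigma_j}\Big|^\nu .$$

The positive constants are chosen inductively. Given $\rho_1,\dots,\rho_{j-1}$, take $e_j\in L_\infty$ with

$$\rho_i\,\zeta_i(e_j)=1\quad(i<j),\qquad\zeta_j(e_j)=0,$$

and put $C_j=1+\|e_j\|_\infty$. Choose $\sigma_j\le1$ so small that

$$C_j\min(\sigma_j,\ \lambda^{\gamma_{j-1}})\le2^{-j-1}\lambda^{\gamma_j}\qquad\forall\,\lambda\in[0,1]. \tag{11}$$

Next choose $\varepsilon_j\le2^{-j}\sigma_j^2$ so small that, for all $\rho_j\in(0,1]$, the $j$-th term of the series has norm at most $2^{-j}$. The norm is that of $j$ times continuously differentiable functions if $\nu=2$, and that of $C^1$ otherwise. Finally, put $A_j=\sigma_j\varepsilon_j^{-1/\nu}$ and choose $\rho_j<\sigma_j/2$ so small that

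$$C_j\min(2\rho_j,\ A_j\lambda)\le2^{-j-1}\lambda^{\gamma_j}\qquad\forall\,\lambda\in[0,1]. \tag{12}$$

Both (11) and (12) can be achieved because $\min(a,b)\le a^{1-\kappa}b^\kappa$ for $0<\kappa<1$. The dynamics is $C^\infty$ if $\nu=2$, and $C^1$ otherwise.

Put $d_j(y,v)=dist\,(y-\rho_j\zeta_j(v),\ \sigma_j\mathbb Z)$. For $x(0)=z(0)=h(0)=0$ we have

$$h(1)=\sum_j\varepsilon_j\,\big|\sin(\pi d_j/\sigma_j)\big|^\nu. \tag{13}$$

Let $Y$ be the set of all $y$ for which there is $v$ with $\|v\|_\infty\le1/2$ and $d_j(y,v)=0$ for all $j$. It contains $0$, and it is closed by weak-* compactness.

Put $k=0$ on $Y$. On each bounded gap $(a,b)$ of $Y$ put

$$k(y)=\Big(\frac{(y-a)(b-y)}{b-a}\Big)^\mu,$$

and on unbounded gaps put $k(y)=dist\,(y,Y)^\mu$. Then $k$ is comparable with $dist\,(\cdot,Y)^\mu$. It is $C^1$, and it is $C^2$ if $\mu>2$. The constraints are

$$x(0)=z(0)=h(0)=h(1)=k(y(0))=0.$$

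*Step 3. There are no ordinary solutions.* For any solution, (13) gives $d_j(y,v)=0$ for all $j$. Since $y\in Y$, the same equalities hold for some $v'$ with $\|v'\|_\infty\le1/2$. Thus $\rho_j\zeta_j(v-v')\in\sigma_j\mathbb Z$. As $2\rho_j<\sigma_j$, all $\zeta_j(v-v')$ vanish. By Step 1, $|v|=|v'|\le1/2$ a.e. on $\Theta$.

*Step 4. The distance estimate.* First let the differential equations and the conditions $x(0)=z(0)=h(0)=0$ hold exactly. Suppose that $y\in Y$ and $\|v\|_\infty\le1/4$, and that $\lambda=h(1)^{1/\nu}$ satisfies $\lambda^{\mu\theta}\le1/4$. By the definition of $Y$ and by (13),

$$d_j(y,v)\le\min(2\rho_j,\ A_j\lambda).$$

Starting with $(y_0,v_0)=(y,v)$, define

$$(y_j,v_j)=(y_{j-1},v_{j-1})+\eta_j\,(1,e_j).$$

Here $|\eta_j|=d_j(y_{j-1},v_{j-1})$, and the sign is chosen so that $d_j(y_j,v_j)=0$. By the choice of $e_j$, this step preserves the equalities $d_i=0$ for $i<j$.

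Put $D_j=|y_j-y|+\|v_j-v\|_\infty$. We prove by induction that $D_j\le(1-2^{-j})\lambda^{\gamma_j}$. Indeed,

$$|\eta_j|\le\min\big(\sigma_j,\ d_j(y,v)+D_{j-1}\big)\le d_j(y,v)+\min(\sigma_j,\ \lambda^{\gamma_{j-1}}).$$

So (11) and (12) give $C_j|\eta_j|\le2^{-j}\lambda^{\gamma_j}$, which completes the induction step.

The sequence therefore converges to a pair $(y',v')$ with all $d_j(y',v')=0$ and

$$|y'-y|+\|v'-v\|_\infty\le\lambda^{\mu\theta}\le1/4.$$

Thus $\|v'\|_\infty\le1/2$ and $y'\in Y$, so this pair gives a solution.

Now let $w$ be any point near $w_0$, and put $s=\|F(w)\|$. Replace $w$ by the exact trajectory with the same $v$ and $y(0)$, and with $x(0)=z(0)=h(0)=0$. This moves $w$ by $O(s)$ and gives $\lambda=O(s^{1/\nu})$.

Next move $y$ to a nearest point of $Y$, at distance $O(s^{1/\mu})$. By (13), the Minkowski inequality and the bound $\sum\varepsilon_j\sigma_j^{-\nu}\le1$, the quantity $\lambda$ is Lipschitz in $y$. Hence $\lambda=O(s^{1/\mu})$ after this move. The preceding construction then gives

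$$dist\,(w,M)\le C\big(s^{1/\mu}+\lambda^{\mu\theta}\big)\le Ls^\theta .$$

This proves the theorem. ∎

**Remarks.** 1) The examples can be put in the form of Theorem 1.1. Replace $v$ by a smooth function of a scalar control that equals $\pm1$ near $\pm1$, and take $u_0^0=-1$, $u_0^1=1$. In the examples of Theorem 1.3, estimate (2) is preserved and the relaxation property still fails.

2) In the example with $\nu=2$, one may replace $k$ by any $C^\infty$ function with zero set $Y$. By compactness, (2) then holds with some modulus. So analyticity in case (iii) cannot be replaced by infinite differentiability of all the data.

We do not know whether b) can be dropped in case (ii). We also do not know whether every positive Hölder exponent suffices when both the dynamics and the constraints are infinitely differentiable.
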